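\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Short Convergence Proof for Distributed Dual Coordinate Ascent in General Tree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When training data are spread over a network, a learning problem can be solved by running dual coordinate ascent at the workers and averaging their updates along a spanning tree. Cho, Lai and Xu proved that this method converges geometrically at every node of the tree. We give a short, self-contained proof of their theorem, with the same hypotheses and the same constant. The proof writes the increment of the dual objective as a separable concave function minus one quadratic form. Shortening a step by a factor $C$ keeps at least $C$ times the first part and multiplies the second by $C^2$, and the main estimate follows at once. The same estimate gives the rate at the leaves, which had been taken from a separate primal-dual analysis.
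\end{abstract}

\section{Introduction}
Large training sets are often held by many machines, and moving them to one place may be too costly. For regularized loss minimization, the dual problem suits this situation well: it has one variable per data point, so each machine can update the variables of its own data. Stochastic Dual Coordinate Ascent (SDCA) \cite{sdca} has therefore been adapted to star networks \cite{yang,cocoa,cocoaplus}. In particular, Jaggi et al.\ \cite{cocoa} proved a geometric rate for the method called CoCoA, in which a central node averages the updates of the workers.

Workers cannot always reach a central node directly. Cho, Lai and Xu \cite{clx} extended CoCoA to arbitrary trees, and later considered imbalanced data \cite{clx2}. Their main result, \cite[Theorem 2]{clx}, derives the rate at a node from the rates at its children. Its proof follows that of \cite{cocoa}. It computes the interaction between the children, establishes a strong concavity inequality, and then tunes a line-search parameter so that two remainders cancel. General analyses of composite optimization, such as \cite{leewright} and \cite[Theorem 3.12]{jpx}, also combine a strong convexity remainder with a one-dimensional search.

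This paper simplifies the analysis in two ways. First, we prove \cite[Theorem 2]{clx} with no remainder and no line search. The main estimate, Lemma \ref{lem}, takes three displayed lines of inequalities. Second, we obtain the rate at the leaves from the same lemma, so the bound for the whole tree needs no outside convergence result.

The devices we use are known. Lin, Lu and Xiao \cite{llx} moved the strong convexity of the conjugate losses into the quadratic term in order to accelerate SDCA. Comparing composite models whose quadratic terms differ by a factor is a step in the work of Karimi, Nutini and Schmidt \cite{kns} and of Karimireddy, Stich and Jaggi \cite{ksj1,ksj2}. Inequality \eqref{eq:q} below is a stable decomposition in the sense of subspace correction methods \cite{xu}; Park \cite[Section 3]{park} uses such decompositions, together with shortened steps, for successive methods. That randomized and parallel updates are governed by one quantity is seen in \cite{rt} and \cite[Theorem 2.6]{jpx}. Our contribution is to show that these devices give the exact constants of \cite{cocoa,clx} almost without computation.

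Section \ref{sec:prob} sets up the problem, and Section \ref{sec:review} recalls the existing argument. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:conv} states the convergence results. The appendices contain all proofs.

\textbf{Notations:} For $S\subseteq\{1,\dots,m\}$, $\overline S$ is its complement and $\R^S$ is the space of vectors in $\R^m$ that vanish outside $S$. Given a partition $Q=Q_1\cup\dots\cup Q_K$ into nonempty sets and $u\in\R^Q$, we write $u=\sum_k u_{[k]}$ with $u_{[k]}\in\R^{Q_k}$. All norms are Euclidean.

\section{Problem formulation}\label{sec:prob}
Given $\lambda>0$, data points $x_1,\dots,x_m\in\R^d$ and losses $\ell_j:\R\to\R$, the learning problem is to minimize $\frac{\lambda}{2}\|w\|^2+\frac1m\sum_j\ell_j(w^Tx_j)$ over $w\in\R^d$. Its dual is
\begin{equation}\label{eq:dual}
\underset{\alpha\in\R^m}{\text{maximize}}\quad D(\alpha)\triangleq-\frac{\lambda}{2}\|A\alpha\|^2-\frac1m\sum_{j=1}^m\ell_j^*(-\alpha_j),
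\end{equation}
where $\ell_j^*(b)=\sup_a\{ab-\ell_j(a)\}$ and the $j$-th column of $A$ is $x_j/(\lambda m)$.

Throughout, the losses are $1/\gamma$-smooth for some $\gamma>0$, meaning that their derivatives are $1/\gamma$-Lipschitz. It is a standard consequence that
\begin{equation}\label{eq:conj}
b\mapsto \ell_j^*(b)-\frac{\gamma}{2}b^2\quad\text{is convex.}
\end{equation}
Appendix \ref{app:conj} recalls the reason, and also why the maxima below exist. The function $D$ is concave and bounded above, but may equal $-\infty$. We consider only starting points where $D$ is finite, since otherwise the initial gap is infinite and there is nothing to prove.

The \emph{suboptimality gap} of an index set $S$ is
\[
\epsilon_S(\alpha)\triangleq\max_{u\in\R^S}D(\alpha+u)-D(\alpha).
\]
A move within $\R^S$ leaves the maximum unchanged, so
\begin{equation}\label{eq:shift}
\epsilon_S(\alpha)-\epsilon_S(\alpha+v)=D(\alpha+v)-D(\alpha)\qquad(v\in\R^S).
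\end{equation}
As in \cite{cocoa,clx}, the coupling between the blocks of a partition $Q=Q_1\cup\dots\cup Q_K$ is measured by any real number
\begin{equation}\label{eq:rho}
\rho\ \ge\ \rho_{\min}\triangleq\max_{0\ne u\in\R^Q}\ \lambda^2m^2\,\frac{\sum_{k}\|Au_{[k]}\|^2-\|Au\|^2}{\|u\|^2}.
\end{equation}
A vector supported on one block shows that $\rho_{\min}\ge0$. Hence
\[
C\triangleq\frac{\lambda m\gamma}{\rho+\lambda m\gamma}\in(0,1].
\]

\section{Review of the existing analysis in star and tree networks}\label{sec:review}
Suppose that each of the $K$ workers of a star network multiplies its own gap by at most $\Theta$ in expectation. By \cite[Theorem 2]{cocoa}, one round of CoCoA then multiplies the expected global gap by at most $1-(1-\Theta)C/K$. In \cite{clx} the same factor is obtained at any tree node, with the variables outside its subtree held fixed.

The main task in both proofs is to bound the sum of the block gaps from below. In \cite[Appendix A]{clx} this takes three stages. First, the squared norms are expanded and regrouped to reach the identity
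\[
\sum_k\epsilon_{Q_k}(\alpha)=\max_{u\in\R^Q}\Big\{D(\alpha+u)-D(\alpha)-\frac\lambda2\Big(\sum_k\|Au_{[k]}\|^2-\|Au\|^2\Big)\Big\}.
\]
Second, a strong concavity inequality is derived for $D$ on the segment from $\alpha$ to the maximizer $\alpha^\star$ of $D$ over $\alpha+\R^Q$. Third, these are combined with \eqref{eq:rho} into
\[
\sum_k\epsilon_{Q_k}(\alpha)\ge\max_{0\le\eta\le1}\Big\{\eta\,\epsilon_Q(\alpha)+\frac{\eta}{2m}\Big(\gamma-\frac{\lambda m\gamma+\rho}{\lambda m}\,\eta\Big)\|\alpha^\star-\alpha\|^2\Big\},
\]
and $\eta$ is chosen to make the last term vanish. The leaves need a further result, \cite[Proposition 1]{cocoa}, which rests on the duality-gap analysis of SDCA \cite{sdca}. We use none of the results quoted in this section.

\section{Distributed dual coordinate ascent in tree networks}\label{sec:alg}
The data are partitioned among the leaves of a rooted tree, and we identify a node with the set $Q$ of data indices in its subtree. When the algorithm TreeDualMethod of \cite{clx} is called at $Q$ with input $\alpha^{(0)}$, it performs $T\ge1$ iterations of one of the following kinds.
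\begin{itemize}
\item \textbf{Leaf node.} Draw $j\in Q$ uniformly at random. Obtain $\alpha^{(t+1)}$ from $\alpha^{(t)}$ by maximizing $D$ over the $j$-th coordinate.
\item \textbf{Node with children $Q_1,\dots,Q_K$.} Call every child with input $\alpha^{(t)}$, receive the updates $\Delta_k\in\R^{Q_k}$, and set
\begin{equation}\label{eq:avg}
\alpha^{(t+1)}=\frac1K\sum_{k=1}^K\big(\alpha^{(t)}+\Delta_k\big).
\end{equation}
\end{itemize}
It then returns the update $\alpha^{(T)}-\alpha^{(0)}\in\R^Q$. The number $T$ may depend on the node, and every call uses fresh randomness. The coordinates in $\overline Q$ affect the computation only through $w=A\alpha$, so an implementation passes $w$ to the node in their place.

\section{Convergence analysis of TreeDualMethod}\label{sec:conv}
The analysis proceeds from the leaves to the root, with the following induction hypothesis.

\begin{assumption}[Geometric improvement at a child node]\label{asp}
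There is $\Theta_k\in[0,1)$ such that, for every input $\alpha$, the update $\Delta_k$ returned by the child $Q_k$ satisfies
\[
\E\big[\epsilon_{Q_k}(\alpha+\Delta_k)\big]\le\Theta_k\,\epsilon_{Q_k}(\alpha).
\]
\end{assumption}

The base case is \cite[Proposition 1]{cocoa}, in the form used in \cite{clx}. We prove it in Appendix \ref{app:leaf}.

\begin{proposition}\label{prop}
Let $Q$ be a leaf with $\|x_j\|\le1$ for all $j\in Q$. For every input $\alpha^{(0)}$,
\begin{equation}\label{eq:leaf}
\E\big[\epsilon_Q(\alpha^{(T)})\big]\le\Big(1-\frac{1}{|Q|}\,\frac{\lambda m\gamma}{1+\lambda m\gamma}\Big)^T\epsilon_Q(\alpha^{(0)}).
\end{equation}
\end{proposition}

The induction step is the main theorem, \cite[Theorem 2]{clx}. We prove it in Appendix \ref{app:main}.

\begin{theorem}\label{thm}
Let the losses be $1/\gamma$-smooth. Let $Q$ be a node whose $K$ children satisfy Assumption \ref{asp}, let $\Theta=\max_k\Theta_k$, and let $\rho$ satisfy \eqref{eq:rho}. For every input $\alpha^{(0)}$,
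\begin{equation}\label{eq:main}
\E\big[\epsilon_Q(\alpha^{(T)})\big]\le\Big(1-(1-\Theta)\,\frac1K\,\frac{\lambda m\gamma}{\rho+\lambda m\gamma}\Big)^T\epsilon_Q(\alpha^{(0)}).
\end{equation}
\end{theorem}

In the notation of \cite{clx}, $\epsilon_Q(\alpha^{(t)})=D(\alpha_Q^*,\alpha_{\overline Q})-D(\alpha_Q^{(t)},\alpha_{\overline Q})$, so \eqref{eq:main} is exactly their bound, with arbitrary fixed coordinates $\alpha_{\overline Q}$. At the root of a star it is \cite[Theorem 2]{cocoa}. One may even supply an input $w$ different from $A\alpha^{(0)}$. The subtree then works on \eqref{eq:dual} with $A\alpha$ shifted by the constant vector $w-A\alpha^{(0)}$. This adds an affine function to $D$, and our proofs apply unchanged to the gaps of the shifted objective.

The factors in \eqref{eq:leaf} and \eqref{eq:main} lie in $[0,1)$, so each can serve as the parameter in Assumption \ref{asp} one layer higher. For normalized data, induction on the height of a node therefore gives the geometric rate of \cite{clx} for the whole tree.

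Our proof keeps the averaging step of \cite{cocoa} and replaces the three stages of Section \ref{sec:review}. The reason they can be avoided is that $C$ has a direct meaning. For the quadratic form
\begin{equation}\label{eq:defq}
q(u)\triangleq\frac\lambda2\|Au\|^2+\frac{\gamma}{2m}\|u\|^2,
\end{equation}
splitting a vector into its blocks increases the total value of $q$ by a factor of at most $1/C$. Shortening the vector by the factor $C$ makes up for this increase. The rest of the objective is separable, so it is unaffected by the splitting, and ordinary concavity controls it under the shortening.

\section{Conclusion and discussion}
The convergence of TreeDualMethod, at leaves and at internal nodes alike, follows from one inequality between the gap of an index set and the gaps of its blocks. The proof uses only two properties of $C$, namely $0<C\le1$ and $C\sum_kq(u_{[k]})\le q(u)$ on $\R^Q$. Theorem \ref{thm} therefore remains true with $C$ replaced by
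\[
\min_{0\ne u\in\R^Q}\ \frac{q(u)}{\sum_kq(u_{[k]})}\ \in[C,1].
\]
Like the theorem of \cite{clx}, our results concern smooth losses and do not cover the hinge loss.

\appendices

\section{Proof of Theorem \ref{thm}}\label{app:main}

\begin{lemma}\label{lem}
Let $Q=Q_1\cup\dots\cup Q_K$ be any partition and let $\rho$ satisfy \eqref{eq:rho}. If $D(\alpha)$ is finite, then $\sum_k\epsilon_{Q_k}(\alpha)\ge C\,\epsilon_Q(\alpha)$.
\end{lemma}

\begin{proof}
With $q$ as in \eqref{eq:defq}, define $g$ by $D(\alpha+u)-D(\alpha)=g(u)-q(u)$. By \eqref{eq:dual} and \eqref{eq:conj}, $D+q$ is a sum of concave functions of one coordinate each. So is $g$, because it differs from $(D+q)(\alpha+u)$ by $q(u)-q(\alpha+u)-D(\alpha)$, which is affine in $u$.

Let $u\in\R^Q$. Since $g(0)=0$, separability and concavity give
\begin{equation}\label{eq:g}
\sum_k g(Cu_{[k]})=g(Cu)\ge C\,g(u).
\end{equation}
By \eqref{eq:rho} and $\sum_k\|u_{[k]}\|^2=\|u\|^2\le\frac{2m}{\gamma}q(u)$,
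\begin{equation}\label{eq:q}
\sum_k q(u_{[k]})\le q(u)+\frac{\rho}{2\lambda m^2}\|u\|^2\le\Big(1+\frac{\rho}{\lambda m\gamma}\Big)q(u)=\frac{q(u)}{C}.
\end{equation}
Try the step $Cu_{[k]}$ in block $k$. By \eqref{eq:g} and \eqref{eq:q},
\[
\sum_k\epsilon_{Q_k}(\alpha)\ge\sum_k\big[g(Cu_{[k]})-C^2q(u_{[k]})\big]\ge C\big[g(u)-q(u)\big].
\]
The maximum of the right-hand side over $u\in\R^Q$ is $C\,\epsilon_Q(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Condition on the first $t$ iterations, and write $\alpha=\alpha^{(t)}$ and $\alpha^+=\alpha^{(t+1)}$. Then
\[
\E\big[D(\alpha^+)-D(\alpha)\big]
\ge\frac1K\sum_k\E\big[D(\alpha+\Delta_k)-D(\alpha)\big]
\ge\frac{1-\Theta}{K}\sum_k\epsilon_{Q_k}(\alpha)
\ge\frac{(1-\Theta)C}{K}\,\epsilon_Q(\alpha).
\]
The first inequality is concavity applied to \eqref{eq:avg}, the second is Assumption \ref{asp} with \eqref{eq:shift}, and the third is Lemma \ref{lem}. In particular, $D$ stays finite along the iterates almost surely. By \eqref{eq:shift}, the left-hand side equals $\epsilon_Q(\alpha)-\E[\epsilon_Q(\alpha^+)]$. Thus every iteration multiplies the expected gap by at most $1-(1-\Theta)C/K$, which proves \eqref{eq:main}.
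\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:leaf}
\begin{proof}
Partition $Q$ into single indices. The value $\rho=1$ satisfies \eqref{eq:rho}, since $\lambda^2m^2\sum_j\|Au_{[j]}\|^2=\sum_j\|x_j\|^2u_j^2\le\|u\|^2$. An iteration that draws $j$ raises $D$ by exactly $\epsilon_{\{j\}}(\alpha)$. Hence \eqref{eq:shift} and Lemma \ref{lem} give
\[
\epsilon_Q(\alpha)-\E\big[\epsilon_Q(\alpha^+)\big]=\frac1{|Q|}\sum_{j\in Q}\epsilon_{\{j\}}(\alpha)\ge\frac1{|Q|}\,\frac{\lambda m\gamma}{1+\lambda m\gamma}\,\epsilon_Q(\alpha).
\]
Iterating proves \eqref{eq:leaf}.
\end{proof}

\section{Derivation of the standard fact \eqref{eq:conj}}\label{app:conj}
A $1/\gamma$-smooth function satisfies $\ell(a)\le\ell(z)+\ell'(z)(a-z)+\frac1{2\gamma}(a-z)^2$, with equality at $z=a$. So $\ell(a)$ is the minimum over $z$ of the right-hand side. Substituting this into the definition of $\ell^*$ and maximizing over $a$ first gives
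\[
\ell^*(b)=\sup_z\Big\{zb-\ell(z)+\frac\gamma2\big(b-\ell'(z)\big)^2\Big\}.
\]
After subtracting $\frac\gamma2b^2$, this is a supremum of affine functions of $b$, hence convex and lower semicontinuous. The term $z=0$ shows that $\ell^*$ grows at least quadratically. Therefore $D$ is upper semicontinuous and tends to $-\infty$ as $\|\alpha\|\to\infty$, so it attains its maximum on every affine subspace.

\end{document}
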